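# Distributed Online Stochastic Convex-Concave Optimization: A Short Dynamic Regret Analysis via Pairwise Distances

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper gives a short, self-contained proof of the dynamic saddle point regret bound of Zhang, Zhang, Yuan, Xu and Lau for distributed online stochastic mirror descent over time-varying directed networks. The original proof expands the iterates in transition matrices and quotes a geometric mixing theorem for those matrices. We replace both steps by using the sum of pairwise distances between agents as a potential. In any norm, a doubly stochastic averaging step lowers this sum by at least the weighted length of the links it uses. This fact needs only the triangle inequality, and the regret bound then follows by telescoping. The original theorem is recovered with all its explicit constants, and its network terms improve by a factor of at least $n(n+2)/2$ for $n$ agents. The same argument covers multiple consensus steps.

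**Index Terms**—Distributed optimization, online convex-concave optimization, mirror descent, pairwise distances, dynamic regret.

## I. Introduction

Online convex-concave optimization (OCCO) models repeated min-max decisions made before the current loss is known. In its distributed form, $n$ agents address the problem

$$\min_{x_t\in X}\max_{y_t\in Y}\ \sum_{t=1}^T f_t(x_t,y_t),\qquad f_t=\sum_{i=1}^n f_{i,t},\tag{1}$$

where $X\subset\mathbb R^d$ and $Y\subset\mathbb R^m$ are convex and compact, and the convex-concave function $f_{i,t}$ is private to agent $i$. Let $(x_t^*,y_t^*)$ be a saddle point of $f_t$, so that $f_t(x_t^*,y)\le f_t(x_t^*,y_t^*)\le f_t(x,y_t^*)$ on $X\times Y$. The decisions of agent $j$ are assessed by the *expected dynamic saddle point regret*

$$\textbf{ESP-Regret}_d^j(T)=\Big|\,\mathbb E\sum_{t=1}^T\big[f_t(x_{j,t},y_{j,t})-f_t(x_t^*,y_t^*)\big]\Big|.\tag{2}$$

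Given prediction matrices $B_t$ and $C_t$, the drift of the saddle points is measured by

$$\delta_t^x=\|x_{t+1}^*-B_tx_t^*\|,\qquad \delta_t^y=\|y_{t+1}^*-C_ty_t^*\|,\qquad V_T=\max\Big\{\sum_{t=1}^T\delta_t^x,\ \sum_{t=1}^T\delta_t^y\Big\}.$$

Zhang *et al.* [1, Theorem 1] bounded (2) for their distributed online stochastic mirror descent convex-concave optimization (DOSMD-CCO) algorithm. Our aim is a simpler proof of that bound, with no loss in generality or in the constants.

**TABLE I: Comparison of the two proofs.**

| Step | Proof in [1] | This paper |
|---|---|---|
| Network mixing | Geometric entrywise bound quoted from [6], which rests on [7] | Proved by the triangle inequality |
| Consensus error | Expansion of the iterates and their average, then geometric double sums | One telescoping inequality |
| Absolute value in (2) | Two partial regrets and a lemma quoted from [2] | One-sided estimate and symmetry |
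| Mirror descent | Standard Bregman argument | The same argument |
| Network factor on $\sum_t\alpha_t$ | Order $n^5Q/\zeta$ | $8n^3Q/\zeta$ |

### A. Literature Review

Two lines of work are relevant: regret analysis of mirror descent, and convergence of averaging on changing graphs.

Dynamic regret for distributed OCCO was studied in the Euclidean setting in [2]. The work [1] added Bregman divergences, stochastic gradients and predictions. The optimization part of our proof uses known ideas. The one-step inequality is classical [3], and the handling of prediction mappings follows Hall and Willett [4] and Shahrampour and Jadbabaie [5], as it does in [1]. Our reduction to one player's regret plays the role of [2, Lemma 2].

The harder part is the network estimate. The usual method expands the iterates and their average and applies a mixing bound; see, e.g., [8, Sec. 2.3]. For time-varying graphs, [1] takes this bound from Nedić *et al.* [6], who deduce it from the variance contraction in [7]. That contraction is proved by bounding the weight of $A^\top A$ across cuts, sorting the agents' values, tracking when each cut is first crossed, and comparing the squared gaps with the variance. None of these steps is needed below.

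Our potential is Gini's mean difference, up to normalization. It has been used for scalar loads balanced along matchings in dynamic networks; see Gilbert *et al.* [9], who build on Dinitz *et al.* [10]. Edge lengths summed over all time appear as the local divergence in [11], as the total $1$-energy in [12], and in the analysis of cut-balanced systems in [13]. On the real line, Chazelle and Karntikoon [14, Lemma 3.6] bound the initial diameter by the lengths of later edges. Lemmas 1 and 2 adapt these ideas to directed doubly stochastic averaging in an arbitrary norm.

### B. Contributions

1) We bound the accumulated disagreement directly, using a two-line inequality for pairwise distances. The main theorem then needs no geometric rate of consensus.

2) We prove [1, Theorem 1] in a sharper form, quoting no earlier lemma. The step sizes are nonincreasing. This condition is used in the proof in [1] but omitted from its statement, and Remark 2 shows that the statement fails without it.

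3) The same proof yields the multiple consensus bound [1, Theorem 2].

### C. Notations

Write $[n]=\{1,\dots,n\}$. Each decision space carries an arbitrary norm $\|\cdot\|$ with dual $\|\cdot\|_*$, and matrices on it carry the induced norm. The history up to time $t$ is $\mathcal F_t$. The agent $j$ in (2) is fixed throughout.

Bold letters denote $n$-tuples of vectors, such as $\mathbf x_t=(x_{1,t},\dots,x_{n,t})$. We use three seminorms on tuples:

$$\|\mathbf u\|_\Sigma=\sum_i\|u_i\|,\qquad D(\mathbf u)=\sum_i\|u_i-u_j\|,\qquad G(\mathbf u)=\sum_{i,k}\|u_i-u_k\|.$$

They satisfy

$$2D(\mathbf u)\le G(\mathbf u)\le 2n\|\mathbf u\|_\Sigma.\tag{3}$$

A weight matrix $A\in\mathbb R^{n\times n}$ acts by $(A\mathbf u)_i=\sum_k[A]_{ik}u_k$, and a prediction matrix $B$ acts by $(B\mathbf u)_i=Bu_i$. These two actions commute.

## II. Preliminaries

This section recalls the assumptions of [1] and proves the network estimate. Only the gradient oracles are random.

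### A. Graph Theory and Basic Assumptions

At time $t$ the agents communicate over a directed graph $\mathcal G_t=([n],\mathcal E_t)$ with a doubly stochastic weight matrix $A_t$. Let $\mathcal N_i(t)=\{i\}\cup\{k:(k,i)\in\mathcal E_t\}$. For a fixed $\zeta\in(0,1)$, we have $[A_t]_{ik}>\zeta$ when $k\in\mathcal N_i(t)$, and $[A_t]_{ik}=0$ otherwise.

**Assumption 1.** For some integer $Q\ge1$, the union of the graphs in each block of rounds $\{pQ+1,\dots,(p+1)Q\}$, $p\ge0$, is strongly connected.

**Lemma 1.** If $A=(a_{ik})$ is doubly stochastic and $\mathbf v=A\mathbf u$, then

$$\sum_{i,k}a_{ik}\|v_i-u_k\|\le G(\mathbf u)-G(\mathbf v).$$

*Proof:* Each $v_l$ is a convex combination of the $u_k$, and each column of $A$ sums to one. Hence

$$G(\mathbf v)=\sum_i\sum_{l\ne i}\|v_i-v_l\|\le\sum_{i,k}\sum_{l\ne i}a_{lk}\|v_i-u_k\|=\sum_{i,k}(1-a_{ik})\|v_i-u_k\|,$$

$$\sum_{i,k}\|v_i-u_k\|\le\sum_{i,k,l}a_{il}\|u_l-u_k\|=G(\mathbf u).$$

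Adding the two lines gives the claim. $\square$

**Lemma 2.** Under Assumption 1, for every $t\ge1$ and every tuple $\mathbf u$,

$$\sum_{s\ge t}D(A_s\cdots A_t\mathbf u)\le M\|\mathbf u\|_\Sigma,\qquad M:=\frac{4n^2Q}{\zeta}.$$

*Proof:* Put $\mathbf u_t=\mathbf u$ and $\mathbf u_{s+1}=A_s\mathbf u_s$. Form an undirected graph on the pairs $(i,s)$ as follows. For each $k\in\mathcal N_i(s)$, round $s$ joins $(k,s)$ to $(i,s+1)$ by a link of length $\|u_{i,s+1}-u_{k,s}\|$. Let $\ell_s$ be the total length of the links of round $s$. Lemma 1 gives $\zeta\ell_s\le G(\mathbf u_s)-G(\mathbf u_{s+1})$, so by (3),

$$\sum_{s\ge t}\ell_s\le\frac{2n}{\zeta}\|\mathbf u\|_\Sigma.$$

The links of rounds $s,\dots,s+2Q-1$ form a connected graph. Indeed, the successive copies of each agent form a chain, since every agent is its own neighbor. These rounds also contain a full block, whose edges connect the $n$ chains. The triangle inequality along a simple path from $(i,s)$ to $(j,s)$ therefore gives

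$$\|u_{i,s}-u_{j,s}\|\le\ell_s+\dots+\ell_{s+2Q-1}.$$

Summing over $i$ and $s$ counts each round's length at most $2nQ$ times, which proves the bound. $\square$

Below, $\nabla_x$ denotes a subgradient and $\nabla_y$ a supergradient.

**Assumption 2.** At every $\mathcal F_{t-1}$-measurable query point in $X\times Y$, the oracles return vectors $\widetilde\nabla_{i,t}^x,\widetilde\nabla_{i,t}^y$ with

$$\mathbb E[\widetilde\nabla_{i,t}^x\mid\mathcal F_{t-1}]=\nabla_xf_{i,t},\qquad \mathbb E[\|\widetilde\nabla_{i,t}^x\|_*^2\mid\mathcal F_{t-1}]\le L_X^2,$$

and likewise for $y$ with constant $L_Y$.

Jensen's inequality gives $\|\nabla_xf_{i,t}\|_*\le L_X$ and $\|\nabla_yf_{i,t}\|_*\le L_Y$. The sub- and supergradient inequalities then give, on $X\times Y$,

$$|f_{i,t}(x,y)-f_{i,t}(x',y')|\le L_X\|x-x'\|+L_Y\|y-y'\|.\tag{4}$$

### B. Bregman Divergence

Let $\mathcal R^x$ be differentiable and $\varrho_x$-strongly convex on $X$. Its Bregman divergence satisfies, for $a,b\in X$,

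$$\Psi^x(a,b):=\mathcal R^x(a)-\mathcal R^x(b)-\langle\nabla\mathcal R^x(b),a-b\rangle\ge\frac{\varrho_x}{2}\|a-b\|^2.\tag{5}$$

Set $R_X=\max_{a,b\in X}\Psi^x(a,b)$, and define $\mathcal R^y,\varrho_y,\Psi^y,R_Y$ analogously.

**Assumption 3.** On $X\times X$, the function $\Psi^x$ is (i) $K_X$-Lipschitz in its first argument and (ii) convex in its second. The same holds for $\Psi^y$ with constant $K_Y$.

**Assumption 4.** For every $t$, we have $B_tX\subseteq X$, $\|B_t\|\le1$, and $\Psi^x(B_ta,B_tb)\le\Psi^x(a,b)$ for $a,b\in X$. The same holds for $C_t$, $Y$ and $\Psi^y$.

## III. Distributed Online Stochastic Mirror Descent Convex-Concave Optimization Algorithm

### A. Algorithm Description

**Algorithm 1** (DOSMD-CCO [1]). Choose $x_{i,1}\in X$, $y_{i,1}\in Y$ and step sizes $\alpha_t,\eta_t>0$. In round $t$, each agent $i$ queries the oracles at $(x_{i,t},y_{i,t})$, and the following updates are made.

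1) *Mirror step:*
$$\nabla\mathcal R^x(z_{i,t})=\nabla\mathcal R^x(x_{i,t})-\alpha_t\widetilde\nabla_{i,t}^x,\qquad \nabla\mathcal R^y(v_{i,t})=\nabla\mathcal R^y(y_{i,t})+\eta_t\widetilde\nabla_{i,t}^y.$$

2) *Projection:*
$$\tilde x_{i,t}=\arg\min_{x\in X}\Psi^x(x,z_{i,t}),\qquad \tilde y_{i,t}=\arg\min_{y\in Y}\Psi^y(y,v_{i,t}).$$

3) *Prediction and consensus:*
$$\mathbf x_{t+1}=A_tB_t\tilde{\mathbf x}_t,\qquad \mathbf y_{t+1}=A_tC_t\tilde{\mathbf y}_t.$$

All decisions are feasible, by convexity and Assumption 4.

The setting is *symmetric*. Exchanging the two players and replacing each $f_{i,t}$ by $-f_{i,t}$ preserves the assumptions, the saddle points and the iterates. It reverses the sign of the expectation in (2).

### B. Main Convergence Results

We first record the standard one-step estimate and the bound on the consensus error.

**Lemma 3.** For every $i$, $t$ and $w\in X$,

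(i) $\displaystyle\|\tilde x_{i,t}-x_{i,t}\|\le\frac{\alpha_t}{\varrho_x}\|\widetilde\nabla_{i,t}^x\|_*$,

(ii) $\displaystyle\langle\widetilde\nabla_{i,t}^x,x_{i,t}-w\rangle\le\frac{\Psi^x(w,x_{i,t})-\Psi^x(w,\tilde x_{i,t})}{\alpha_t}+\frac{\alpha_t}{2\varrho_x}\|\widetilde\nabla_{i,t}^x\|_*^2$.

*Proof:* Drop the indices, and write $g=\widetilde\nabla_{i,t}^x$ and $r=\|\tilde x-x\|$. First-order optimality of $\tilde x$ and the definition of $\Psi$ give

$$\alpha\langle g,\tilde x-w\rangle\le\langle\nabla\mathcal R(\tilde x)-\nabla\mathcal R(x),w-\tilde x\rangle=\Psi(w,x)-\Psi(w,\tilde x)-\Psi(\tilde x,x).$$

By (5), it follows that

$$\alpha\langle g,x-w\rangle\le\Psi(w,x)-\Psi(w,\tilde x)+\alpha\|g\|_*r-\frac{\varrho}{2}r^2.$$

Taking $w=x$ and using (5) again gives $\varrho r^2\le\alpha\|g\|_*r$, which proves (i). Maximizing the last two terms over $r$ proves (ii). $\square$

**Lemma 4.** Under Assumptions 1, 2 and 4,

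$$\mathbb E\sum_{t=1}^TD(\mathbf x_t)\le\Delta_x:=D(\mathbf x_1)+M\Big(\|\mathbf x_1\|_\Sigma+\frac{nL_X}{\varrho_x}\sum_{t=1}^T\alpha_t\Big),$$

$$\mathbb E\sum_{t=1}^TD(\mathbf y_t)\le\Delta_y:=D(\mathbf y_1)+M\Big(\|\mathbf y_1\|_\Sigma+\frac{nL_Y}{\varrho_y}\sum_{t=1}^T\eta_t\Big).$$

*Proof:* See the Appendix.

We can now state the main result. Inequality (7) is the bound of [1, Theorem 1].

**Theorem 1.** Suppose that Assumptions 1–4 hold and that $\alpha_t,\eta_t$ are nonincreasing. For all $T\ge2$ and $j\in[n]$, Algorithm 1 satisfies

$$\textbf{ESP-Regret}_d^j(T)\le\max\{\Omega_x,\Omega_y\}+2L_X\Delta_x+2L_Y\Delta_y,\tag{6}$$

where

$$\Omega_x=\frac{nR_X}{\alpha_T}+n\sum_{t=1}^T\Big(\frac{K_X\delta_t^x}{\alpha_t}+\frac{L_X^2\alpha_t}{2\varrho_x}\Big),\qquad \Omega_y=\frac{nR_Y}{\eta_T}+n\sum_{t=1}^T\Big(\frac{K_Y\delta_t^y}{\eta_t}+\frac{L_Y^2\eta_t}{2\varrho_y}\Big).$$

In particular, with $\sigma=(1-\zeta/(4n^2))^{1/Q}$, $\Gamma=\sigma^{1-2Q}$ and $\kappa=\Gamma/(1-\sigma)$,

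$$\begin{aligned}\textbf{ESP-Regret}_d^j(T)\le{}&I_1+\kappa I_2+(I_3+\kappa I_4)\sum_{t=1}^T\alpha_t+(I_5+\kappa I_6)\sum_{t=1}^T\eta_t\\&+\frac{nR_X}{\alpha_T}+\frac{nR_Y}{\eta_T}+nK_X\sum_{t=1}^T\frac{\delta_t^x}{\alpha_t}+nK_Y\sum_{t=1}^T\frac{\delta_t^y}{\eta_t}.\end{aligned}\tag{7}$$

Here $\bar x,\bar y$ are the averages of the initial decisions, and

$$I_1=(n+2)\sum_i\big(L_X\|x_{i,1}-\bar x\|+L_Y\|y_{i,1}-\bar y\|\big),\qquad I_2=n(n+2)\big(L_X\|\mathbf x_1\|_\Sigma+L_Y\|\mathbf y_1\|_\Sigma\big),$$

$$I_3=\frac{nL_X^2}{\varrho_x},\qquad I_4=n(n+2)I_3,\qquad I_5=\frac{nL_Y^2}{\varrho_y},\qquad I_6=n(n+2)I_5.$$

*Proof:* The saddle point property, (4) and convexity give, in turn,

$$\begin{aligned}&f_t(x_{j,t},y_{j,t})-f_t(x_t^*,y_t^*)\le f_t(x_{j,t},y_{j,t})-f_t(x_t^*,y_{j,t})\\&\quad\le\sum_i\big[f_{i,t}(x_{i,t},y_{i,t})-f_{i,t}(x_t^*,y_{i,t})\big]+L_XD(\mathbf x_t)+2L_YD(\mathbf y_t)\\&\quad\le\sum_i\langle\nabla_xf_{i,t}(x_{i,t},y_{i,t}),x_{i,t}-x_t^*\rangle+L_XD(\mathbf x_t)+2L_YD(\mathbf y_t).\end{aligned}\tag{8}$$

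Let $P_t=\sum_i\Psi^x(x_t^*,x_{i,t})\in[0,nR_X]$. Assumptions 3(i), 3(ii) and 4, together with the unit column sums of $A_t$, give

$$P_{t+1}-nK_X\delta_t^x\le\sum_i\Psi^x(B_tx_t^*,x_{i,t+1})\le\sum_{i,k}[A_t]_{ik}\Psi^x(B_tx_t^*,B_t\tilde x_{k,t})\le\sum_k\Psi^x(x_t^*,\tilde x_{k,t}).$$

Hence Lemma 3(ii) with $w=x_t^*$ yields

$$\sum_i\langle\widetilde\nabla_{i,t}^x,x_{i,t}-x_t^*\rangle\le\frac{P_t-P_{t+1}+nK_X\delta_t^x}{\alpha_t}+\frac{\alpha_t}{2\varrho_x}\sum_i\|\widetilde\nabla_{i,t}^x\|_*^2.\tag{9}$$

With $1/\alpha_0:=0$, summation by parts gives

$$\sum_{t=1}^T\frac{P_t-P_{t+1}}{\alpha_t}\le\sum_{t=1}^T\Big(\frac1{\alpha_t}-\frac1{\alpha_{t-1}}\Big)P_t\le\frac{nR_X}{\alpha_T}.\tag{10}$$

By Assumption 2, the inner products in (8) and (9) have the same expectation. Summing (8) over $t$ and applying (9), (10) and Lemma 4 therefore bounds the expectation in (2) by $\Omega_x+L_X\Delta_x+2L_Y\Delta_y$. By symmetry, its negative is at most $\Omega_y+L_Y\Delta_y+2L_X\Delta_x$. This proves (6).

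It remains to compare constants. The vectors $x_{i,1}-\bar x$ sum to zero, so $2\|x_{j,1}-\bar x\|\le\sum_i\|x_{i,1}-\bar x\|$. Thus

$$2D(\mathbf x_1)\le2\sum_i\|x_{i,1}-\bar x\|+2n\|x_{j,1}-\bar x\|\le(n+2)\sum_i\|x_{i,1}-\bar x\|,$$

and likewise for $\mathbf y_1$. Consequently, (6) implies (7) term by term whenever

$$2M\le n(n+2)\kappa.\tag{11}$$

Since $1-\sigma^Q\ge Q\sigma^{Q-1}(1-\sigma)$, we have $M=Q/(1-\sigma^Q)\le\sigma^{1-Q}/(1-\sigma)\le\kappa$, so (11) holds. $\square$

**Corollary 1.** In Theorem 1, take $\alpha_t=t^{-\gamma_1}/\epsilon_1$ and $\eta_t=t^{-\gamma_2}/\epsilon_2$, with $\epsilon_1,\epsilon_2>0$ and $\gamma_1,\gamma_2\in(0,1)$. Then

$$\textbf{ESP-Regret}_d^j(T)=\mathcal O\big(\max\{(1+\kappa)T^{\theta_1},\ T^{\theta_2}(1+V_T)\}\big),$$

where $\theta_1=\max\{1-\gamma_1,1-\gamma_2\}$ and $\theta_2=\max\{\gamma_1,\gamma_2\}$.

*Proof:* In (7), use $\sum_{t\le T}t^{-\gamma}\le T^{1-\gamma}/(1-\gamma)$ and $t^\gamma\le T^\gamma$. $\square$

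**Remark 1.** The network enters (6) through $2M$ and enters (7) through $n(n+2)\kappa$. Since $M\le\kappa$, the network terms in (6) are smaller by a factor of at least $n(n+2)/2$.

**Remark 2.** Monotonicity of the step sizes is used only in (10), just as it is used in [1, Eq. (18)]. For arbitrary positive step sizes, the same proof gives (6) and (7) with $nR_X/\alpha_T$ replaced by $nR_X\sum_{t=1}^T\max\{1/\alpha_t-1/\alpha_{t-1},0\}$, and likewise for $nR_Y/\eta_T$.

Some such change is necessary. Take $n=1$, $X=Y=[0,1]$ and $f_t(x,y)=x-y$, with Euclidean divergences, exact gradients, identity predictions and initial decision $(1,0)$. Let $\alpha_t=\eta_t=T^{-2}$ for $t<T$, and $\alpha_T=\eta_T=1$. Then $x_{1,t}\ge1-1/T$ and $y_{1,t}=0$ for $t\le T$, while the saddle point is always $(0,0)$. The regret is at least $T-1$, but the right side of (7) stays bounded as $T$ grows.

## IV. Multiple Consensus Iterations

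The second algorithm of [1] averages $K_t\ge1$ times in round $t$.

**Algorithm 2** (Multi-DOSMD-CCO [1]). Run Algorithm 1 with step 3 replaced by

$$\mathbf x_{t+1}=A_t^{K_t}B_t\tilde{\mathbf x}_t,\qquad \mathbf y_{t+1}=A_t^{K_t}C_t\tilde{\mathbf y}_t.$$

**Assumption 5.** Each graph $\mathcal G_t$, $t\in[T]$, is strongly connected.

Put $\underline K=\min_{t\in[T]}K_t$, $\sigma_1=1-\zeta/(4n^2)$ and $\Gamma_1=1/\sigma_1$.

**Lemma 5.** Under Assumptions 2, 4 and 5, the bounds of Lemma 4 hold for Algorithm 2 with $M$ replaced by $M_1=n\sigma_1^{\underline K}/(1-\sigma_1^{\underline K})$.

*Proof:* See the Appendix.

The next result contains [1, Theorem 2].

**Theorem 2.** Suppose that Assumptions 2–5 hold and that $\alpha_t,\eta_t$ are nonincreasing. For all $T\ge2$ and $j\in[n]$, Algorithm 2 satisfies (6) with $M$ replaced by $M_1$. It also satisfies (7) with $\kappa$ replaced by

$$\kappa_1=\frac{\Gamma_1\sigma_1^{\underline K-1}}{1-\sigma_1^{\underline K}}.$$

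*Proof:* The only property of $A_t$ used in (8)–(10) is double stochasticity, which $A_t^{K_t}$ shares. Using Lemma 5 in place of Lemma 4 therefore gives (6). Since $M_1\le n\kappa_1$, condition (11) holds, and (7) follows. $\square$

**Corollary 2.** Under the conditions of Theorem 2, the step sizes of Corollary 1 give Algorithm 2 the rate stated there, with $\kappa_1$ in place of $\kappa$.

*Proof:* Apply the two estimates in the proof of Corollary 1 to Theorem 2. $\square$

## V. Conclusions

We have proved both regret theorems of [1] from first principles, with smaller constants. The decrease in the sum of pairwise distances bounds the total length of the communication links, and connectivity turns this length into a bound on the accumulated disagreement. The rest is the usual mirror descent calculation. Lemmas 1 and 2 do not involve the losses, so they are also available for other distributed methods that use doubly stochastic averaging.

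## Appendix: Proofs of Lemmas

### A. Proof of Lemma 4

As in converse Lyapunov arguments, consider the disagreement that averaging alone would accumulate:

$$U_t(\mathbf u)=\sum_{s=t}^{T-1}D(A_s\cdots A_t\mathbf u),\qquad U_T=0.$$

This is a seminorm, and $U_t(\mathbf u)\le M\|\mathbf u\|_\Sigma$ by Lemma 2. Also $U_t(B_t\mathbf u)\le U_t(\mathbf u)$, because $B_t$ commutes with the weight matrices and $\|B_t\|\le1$. Since $\mathbf x_{t+1}=A_tB_t\tilde{\mathbf x}_t$, for $t<T$ we have

$$D(\mathbf x_{t+1})+U_{t+1}(\mathbf x_{t+1})=U_t(B_t\tilde{\mathbf x}_t)\le U_t(\mathbf x_t)+M\|\tilde{\mathbf x}_t-\mathbf x_t\|_\Sigma.$$

Sum over $t<T$ and take expectations. The first bound follows from $U_1(\mathbf x_1)\le M\|\mathbf x_1\|_\Sigma$ and from $\mathbb E\|\tilde{\mathbf x}_t-\mathbf x_t\|_\Sigma\le nL_X\alpha_t/\varrho_x$, which holds by Lemma 3(i) and Assumption 2. The second bound follows by symmetry. $\square$

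### B. Proof of Lemma 5

Under Assumption 5, the links of a single multiplication by $A_s$, as defined in the proof of Lemma 2, already form a connected graph. Lemma 1 then gives $\zeta\|u_i-u_k\|\le G(\mathbf u)-G(A_s\mathbf u)$ for all $i,k$. Summing over the $n^2$ pairs shows that $G(A_s\mathbf u)\le(1-\zeta/n^2)G(\mathbf u)\le\sigma_1G(\mathbf u)$. By (3),

$$\sum_{s=t}^{T-1}D(A_s^{K_s}\cdots A_t^{K_t}\mathbf u)\le\frac12\sum_{p\ge1}\sigma_1^{p\underline K}G(\mathbf u)\le M_1\|\mathbf u\|_\Sigma.$$

The proof of Lemma 4 now applies with $A_s^{K_s}$ in place of $A_s$ and this estimate in place of Lemma 2. $\square$

## References

[1] W. Zhang, B. Zhang, D. Yuan, S. Xu, and V. K. N. Lau, "Distributed online stochastic convex-concave optimization: Dynamic regret analyses under single and multiple consensus steps," arXiv:2508.09411, 2025.

[2] W. Zhang, Y. Shi, B. Zhang, D. Yuan, and S. Xu, "Dynamic regret of distributed online saddle point problem," *IEEE Trans. Autom. Control*, vol. 69, no. 4, pp. 2522–2529, 2024.

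[3] A. Beck and M. Teboulle, "Mirror descent and nonlinear projected subgradient methods for convex optimization," *Oper. Res. Lett.*, vol. 31, no. 3, pp. 167–175, 2003.

[4] E. C. Hall and R. M. Willett, "Online convex optimization in dynamic environments," *IEEE J. Sel. Topics Signal Process.*, vol. 9, no. 4, pp. 647–662, 2015.

[5] S. Shahrampour and A. Jadbabaie, "Distributed online optimization in dynamic environments using mirror descent," *IEEE Trans. Autom. Control*, vol. 63, no. 3, pp. 714–725, 2018.

[6] A. Nedić, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis, "Distributed subgradient methods and quantization effects," in *Proc. IEEE Conf. Decis. Control*, 2008, pp. 4177–4184.

[7] A. Nedić, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis, "On distributed averaging algorithms and quantization effects," *IEEE Trans. Autom. Control*, vol. 54, no. 11, pp. 2506–2517, 2009.

[8] D. Yuan, A. Proutiere, and G. Shi, "Multi-agent online optimization," *Found. Trends Optim.*, vol. 7, no. 2–3, pp. 81–263, 2024; arXiv:2612.43892.

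[9] S. Gilbert, U. Meir, A. Paz, and G. Schwartzman, "On the complexity of load balancing in dynamic networks," in *Proc. ACM SPAA*, 2021; arXiv:2105.13194.

[10] M. Dinitz, J. T. Fineman, S. Gilbert, and C. Newport, "Load balancing with bounded convergence in dynamic networks," in *Proc. IEEE INFOCOM*, 2017.

[11] Y. Rabani, A. Sinclair, and R. Wanka, "Local divergence of Markov chains and the analysis of iterative load-balancing schemes," in *Proc. IEEE FOCS*, 1998.

[12] B. Chazelle, "The total $s$-energy of a multiagent system," *SIAM J. Control Optim.*, vol. 49, no. 4, pp. 1680–1706, 2011.

[13] J. M. Hendrickx and J. N. Tsitsiklis, "Convergence of type-symmetric and cut-balanced consensus seeking systems," *IEEE Trans. Autom. Control*, vol. 58, no. 1, pp. 214–218, 2013; extended version, arXiv:1102.2361.

[14] B. Chazelle and K. Karntikoon, "The $s$-energy and its applications," arXiv:2410.22341, 2024.
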